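\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\eps{\varepsilon}
\newcommand\Id{\operatorname{Id}}
\newcommand\graph{\operatorname{graph}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\dual[2]{\langle#1,#2\rangle}

\title{Maximal monotone operators whose proto-derivative\\ is trivial almost everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a convex function on $\ell^2$ with a strongly monotone, log-Lipschitz
gradient whose proto-derivative exists and has the graph $\{(0,0)\}$ at almost every
point. The exceptional set has Hausdorff dimension zero in each finite-dimensional
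affine subspace and length zero on each regular $C^{1,\alpha}$ curve. Such an operator
cannot be Lipschitz, and $C^{1,\alpha}$ cannot be replaced by $C^1$. If ``almost
every'' refers to one prescribed Borel probability measure, then any modulus of
continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\searrow0$ can be achieved.
\end{abstract}

\noindent\textbf{Keywords:} Maximal monotone operator, proto-derivative, Mignot's
theorem, Aronszajn null set, directional differentiability

\noindent\textbf{MSC:} 49J53, 47H05, 46G05, 49K40

\section{Introduction}

Answering a question from \cite{AR}, Wachsmuth \cite{W} found a Lipschitz continuous,
maximally monotone operator on $\ell^2$ whose proto-derivative at the origin is the
operator $Z$ with $\graph(Z)=\{(0,0)\}$. Further results on the maximality of
graphical limits are in \cite{AAR,GL}. We ask at how many points of its domain an
operator can behave in this way.

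One might expect such points to be rare. In $\R^n$, a maximally monotone operator is
differentiable almost everywhere in the interior of its domain \cite{Mi}. In a
separable Hilbert space, its resolvent is G\^ateaux differentiable outside an Aronszajn
null set \cite{Ar}. By \cite[Section~3]{W}, the proto-derivative is therefore maximally
monotone at almost every point of the graph, if the graph is parametrized by the
resolvent; compare \cite{Ka} for subdifferentials.

We show that the opposite can happen when points are counted in the domain.
Theorem~\ref{thm:main} provides a convex function on $\ell^2$ whose gradient is
log-Lipschitz and has the proto-derivative $Z$ at all points of every line, except for
a set of Hausdorff dimension zero. The same holds in every finite-dimensional affine
subspace. Theorem~\ref{thm:modulus} gives the proto-derivative $Z$ on a prescribed
$\sigma$-compact set, with a modulus of continuity arbitrarily close to Lipschitz.
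Section~\ref{sec:limits} shows where these results have to stop.

The closest earlier examples that we know concern classical derivatives. Preiss and
Ti\v ser \cite{PT} constructed a Lipschitz function whose points of Fr\'echet
differentiability are null on every line. Matou\v sek and Matou\v skov\'a \cite{MM}
constructed an equivalent norm on $\ell^2$ which is Fr\'echet differentiable only on an
Aronszajn null set. Thus Alexandrov's theorem fails in $\ell^2$; see \cite{BN,MZ,Wa}
for more on second-order differentiability. These results do not decide our question,
since a subdifferential can have a maximally monotone proto-derivative at a kink. Our
function is $C^1$, and at almost every point the graph of its gradient has no non-zero
tangent vector at all. From \cite{W} we take the idea of recording an increment in
coordinates which move off to infinity as the scale shrinks. From \cite{PT,MM} we take
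the idea that remote coordinates are small on most of a finite-dimensional set.

For $v\in B(x)$, the proto-derivative $D_pB(x\,|\,v)$ is the operator whose graph is
the Painlev\'e--Kuratowski limit of $t^{-1}(\graph(B)-(x,v))$ as $t\searrow0$, if this
limit exists. All these sets contain $(0,0)$. For single-valued $B$, the identity
$D_pB(x\,|\,B(x))=Z$ is hence equivalent to the implication
\begin{equation}\label{eq:trivial}
  t_k\searrow0,\quad h_k\to h,\quad
  w_k:=\frac{B(x+t_kh_k)-B(x)}{t_k}\to w
  \qquad\Longrightarrow\qquad h=w=0 .
\end{equation}
We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and $(e_j)$ for the canonical basis.

\section{Coordinates which are small on finite-dimensional subspaces}

We need countably many functions which act like orthogonal coordinates near their
zeros, and of which only few become large on any bounded finite-dimensional set. For
$y\in\ell^2$ and $l\in\N$, put
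\[
  \rho_l(y):=\Bigl(1+\sum_{m\ge l}y_m^2\Bigr)^{-1/2},
  \qquad
  \theta_l(y):=\rho_l(y)\rho_{l+1}(y)\,y_l ,
\]
and let $\rho_0:=0$, $\theta_0:=\rho_1$. The numbers $\rho_l$ increase to $1$, and
\begin{equation}\label{eq:telescope}
  \theta_l^2=\rho_{l+1}^2-\rho_l^2\qquad\forall l\in\N_0 .
\end{equation}
Thus $\theta(y)$ is a unit vector in $\ell^2(\N_0)$. Given a countable set $I$, fix an
injection $\pi\colon\N_0\times I\to\N$ with $\pi(l,i)>l$. For $i\in I$ we define
\[
  z^i(y):=\bigl(\rho_{l+1}(y)^2\,y_{\pi(l,i)}\bigr)_{l\in\N_0},\qquad
  u_i(y):=\dual{\theta(y)}{z^i(y)},\qquad
  \beta_i(y):=\norm{z^i(y)} .
\]

\begin{lemma}\label{lem:coordinates}
There is an absolute constant $\Lambda\ge1$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item We have $|u_i(y)|\le\beta_i(y)\le\min\{1,\norm y\}$. The function $u_i$ is $C^2$
with $\norm{\nabla u_i},\norm{D^2u_i}\le\Lambda$, and $\beta_i$ is
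$\Lambda$-Lipschitz.
\item For each $y$ there are pairwise orthogonal vectors $v_i$, $i\in I$, with
$\norm{v_i}\ge1/2$ and $\norm{\nabla u_i(y)-v_i}\le\Lambda\beta_i(y)$.
\item If $V\subset\ell^2$ is a subspace of dimension at most $k$ and $L>0$, then
\[
  \sum_{i\in I}\ \sup_{y\in V,\ \norm y\le L}\beta_i(y)^2\le k\log(1+L^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\pi(l,i)\ge l+1$ and $\rho_l$ increases with $l$, we have
\begin{equation}\label{eq:domination}
  |z^i_l(y)|\le|\theta_{\pi(l,i)}(y)| .
\end{equation}
Hence $\beta_i\le1$. The other bounds on $|u_i|$ and $\beta_i$ are clear.

Direct differentiation gives $\norm{D^k\rho_l(y)}\le C\rho_l(y)$ for $k\le3$, with an
absolute constant $C$. Each component of $\theta$ or $z^i$ has the form $a(y)y_p$,
where $a$ is a product of at most two of the $\rho_l$, and where we set $y_0:=1$.
Within each of these maps, different components have different indices $p$. By the
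product rule, $\norm{D^ka}\le Ca\le C$. For $1\le k\le3$ and $\norm h\le1$ we get, with
$h_0:=0$,
\[
  \bigl|D^k\bigl(a(y)y_p\bigr)[h,\dots,h]\bigr|\le C\bigl(|a(y)y_p|+|h_p|\bigr).
\]
The right-hand sides have a uniformly bounded $\ell^2$-norm. Taylor's formula, applied
in each component, now shows that $\theta$ and $z^i$ are $C^2$ maps whose first and
second derivatives are bounded by an absolute constant. This proves (i).

(ii) Put $v_i:=\sum_{l\ge0}\theta_l\rho_{l+1}^2e_{\pi(l,i)}$. These vectors have
disjoint supports. By \eqref{eq:telescope},
\[
  \norm{v_i}^2=\sum_{l\ge0}(\rho_{l+1}^2-\rho_l^2)\rho_{l+1}^4
  \ge\int_0^1s^2\,\mathrm ds=\frac13 .
\]
Moreover,
\[
  \dual{\nabla u_i-v_i}{h}
  =\dual{D\theta[h]}{z^i}
   +\sum_{l\ge0}\theta_l\,D(\rho_{l+1}^2)[h]\,y_{\pi(l,i)} .
\]
Both terms are bounded by $C\beta_i\norm h$, because
$\norm{D(\rho_{l+1}^2)}\le C\rho_{l+1}^2$.

(iii) There is a linear map $M\colon\R^k\to\ell^2$ with $\norm M\le L$ such that every
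$y\in V$ with $\norm y\le L$ equals $Mp$ for some $|p|\le1$. Write
$(Mp)_l=\dual{b_l}{p}$ and $G_l:=\Id+\sum_{m\ge l}b_mb_m^\top$. For $y=Mp$ with
$0<|p|\le1$ we have $\dual{G_lp}{p}\le\rho_l(y)^{-2}$. Consequently, for $l\ge1$,
\[
  \theta_l(y)^2
  \le\frac{\dual{b_l}{p}^2}{\dual{G_lp}{p}}
  \le\dual{G_l^{-1}b_l}{b_l}
  =1-\frac{\det G_{l+1}}{\det G_l}
  \le\log\frac{\det G_l}{\det G_{l+1}} .
\]
The right-hand side does not depend on $y$. Its sum over $l\ge1$ is
$\log\det G_1\le k\log(1+L^2)$. The claim follows from \eqref{eq:domination} and the
injectivity of $\pi$.
\end{proof}

The telescoping of determinants in (iii) is a known device from least squares
estimation, see \cite{LW}.

\section{Gradients with trivial proto-derivatives}

The construction depends on two sets of data, which we will choose later. The first is
a sequence of positive scales with
\begin{equation}\label{eq:scales}
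  \eps_1\le\tfrac12,\qquad \eps_{n+1}\le2^{-n}\eps_n .
\end{equation}
We put $\delta_n:=\eps_{n+2}/\eps_n\le2^{-2n-1}$ and note that
$\sum_{m\ge n}\eps_m\le2\eps_n$. The second is a family of pairwise disjoint infinite
sets
\[
  \Gamma_{N,n}\subset\{n+2,n+3,\dots\},\qquad 1\le N\le n .
\]
Let $P_N\colon\ell^2\to\R^N$ list the first $N$ coordinates, and let
$Q_{N,n}\colon\ell^2\to\ell^2$ list the coordinates with index in $\Gamma_{N,n}$.

We fix $\zeta\in C^\infty(\R;[0,1])$ with $\zeta=1$ on $[-1,1]$ and $\zeta=0$ outside
$(-2,2)$. The convex function $s_n\colon\R\to\R$ is defined by
\[
  s_n(0)=0,\qquad s_n'(0)=1,\qquad s_n''(r)=n^2\zeta\bigl(r/(2\delta_n)\bigr).
\]
It satisfies
\begin{equation}\label{eq:sn}
  |s_n'-1|\le4n^2\delta_n\le\tfrac12,\qquad
  s_n''=n^2\ \text{ on }[-2\delta_n,2\delta_n].
\end{equation}

Until the end of the proof of Lemma~\ref{lem:detect}, $N$ is fixed and mostly omitted
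from the notation, and constants depend only on $N$. We use
Lemma~\ref{lem:coordinates} with $I=\Z^N$. For $\xi\in\R^N$, let
$\zeta_N(\xi):=\prod_j\zeta(\xi_j)$ and $\psi(\xi):=|\xi|^2\zeta_N(\xi/2)$. Then
$\psi\ge0$ is supported in $[-4,4]^N$ and equals $|\xi|^2$ on $[-2,2]^N$. For
$n\ge N$ and $i\in\Z^N$, we set
\begin{align*}
  \xi_{n,i}(x)&:=P_Nx/\eps_n-i,
  \qquad U_{n,i}(x):=u_i(Q_nx/\eps_n),\\
  \chi_n&:=\prod_{i\in\Z^N}
    \Bigl(1-\zeta_N(\xi_{n,i}/5)\bigl[1-\zeta(U_{n,i}/\delta_n)\bigr]\Bigr),\\
  W_{n,i}&:=\psi(\xi_{n,i})\prod_{m=N}^{n-2}\chi_m,\\
  g_n&:=\eps_n^2\sum_{i\in\Z^N}W_{n,i}\,s_n(U_{n,i}) .
\end{align*}
Locally, only boundedly many $i$ contribute to the product $\chi_n$ and to the sum
$g_n$. All these functions are therefore $C^2$.

The gradient of $g_n$ records increments of $P_Nx$ in the coordinates $\Gamma_{N,n}$.
This produces mixed second derivatives of order one for every $n$, and they must not
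add up. Where $U_{n,i}$ is small, the large value of $s_n''$ absorbs them. Where it is
not small, $\chi_n$ switches off $g_{n+2},g_{n+3},\dots$

\begin{lemma}\label{lem:hessian}
There is $C_N\ge1$ such that, for all $n\ge N$,
\[
  |g_n|\le C_N\eps_n^2,\qquad
  \norm{\nabla g_n}\le C_N\eps_n,\qquad
  \norm{D^2g_n}\le C_Nn^2 ,
\]
and, for all $M\ge N$, $x,h\in\ell^2$ and $j\in\N$,
\[
  \sum_{n=N}^MD^2g_n(x)[h,h]\ge-C_N\norm h^2,\qquad
  \sum_{n=N}^MD^2g_n(x)[e_j,e_j]\le C_Nj^2 .
\]
\end{lemma}

\begin{proof}
We have $0\le\chi_m\le1$ and
$\norm{D^k\chi_m}\le C(\delta_m\eps_m)^{-k}=C\eps_{m+2}^{-k}$ for $k=1,2$. Since
$\sum_{m\le n-2}\eps_{m+2}^{-1}\le2\eps_n^{-1}$, the function $W:=W_{n,i}$ satisfies
$\norm{D^kW}\le C\eps_n^{-k}$ for $k=0,1,2$. As $W\ge0$ on the whole space, Taylor's
formula yields the standard (Glaeser) inequality
$\norm{\nabla W}\le C\sqrt W/\eps_n$. For $U:=U_{n,i}$ we have
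\[
  |U|\le1,\qquad
  |DU[h]|\le\Lambda\norm{Q_nh}/\eps_n,\qquad
  |D^2U[h,h]|\le\Lambda\norm{Q_nh}^2/\eps_n^2 .
\]
With \eqref{eq:sn}, the bounds on $g_n$ and $\nabla g_n$ follow.

Only indices with $|\xi_{n,i}(x)|_\infty\le4$ contribute to $D^2g_n(x)[h,h]$. Each of
them contributes $X_1+X_2+X_3+X_4$, where
\begin{align*}
  X_1&:=\eps_n^2\,s_n(U)\,D^2W[h,h],
    &|X_1|&\le C|U|\,\norm h^2,\\
  X_2&:=2\eps_n^2\,s_n'(U)\,DW[h]\,DU[h],
    &|X_2|&\le C\norm h\sqrt W\,\eps_n|DU[h]|,\\
  X_3&:=\eps_n^2\,W\,s_n''(U)\,DU[h]^2,
    &0\le X_3&\le Cn^2\norm{Q_nh}^2,\\
  X_4&:=\eps_n^2\,W\,s_n'(U)\,D^2U[h,h],
    &|X_4|&\le C\norm{Q_nh}^2 .
\end{align*}
This gives $\norm{D^2g_n}\le Cn^2$ and $D^2g_n(x)[h,h]\ge-C\norm h^2$.

We call $n$ \emph{critical} at $x$ if $|U_{n,i}(x)|>2\delta_n$ for some $i$ with
$|\xi_{n,i}(x)|_\infty\le4$. In this case $\chi_n$ vanishes near $x$, and so does
$g_m$ for every $m\ge n+2$. Hence at most two critical indices $n$ have
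$D^2g_n(x)\ne0$.

If $n$ is not critical, then $|X_1|\le C\delta_n\norm h^2$ and $s_n''(U)=n^2$. Young's
inequality gives $X_2+X_3\ge-Cn^{-2}\norm h^2$. Thus
\[
  D^2g_n(x)[h,h]\ge-C\bigl(n^{-2}\norm h^2+\norm{Q_nh}^2\bigr).
\]
Since $\sum_n\norm{Q_nh}^2\le\norm h^2$, the lower bound for the sum follows.

Finally, let $h=e_j$. There is at most one $n$ with $Q_ne_j\ne0$. It satisfies
$n\le j$ and contributes at most $Cj^2$. For all other $n$ we have $X_2=X_3=X_4=0$, and
their total contribution is at most $C(2+\sum_n\delta_n)$.
\end{proof}

For $n\ge N$ we define the open set
\[
  E_{N,n}:=\bigl\{x\in\ell^2 \bigm|
  \exists i\in\Z^N:\ |\xi_{n,i}(x)|_\infty<11,\
  \beta_i(Q_nx/\eps_n)>\delta_n/2\bigr\}.
\]
We call $x$ \emph{$N$-good} if it does not belong to $\bigcup_{n\ge N}E_{N,n}$.

\begin{lemma}\label{lem:detect}
There are $c,C>0$ and $n_0\ge N$ such that, whenever $x$ is $N$-good, $n\ge n_0$ and
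$\norm{x'-x}<c\eps_n$,
\[
  |P_N(x'-x)|\le
  C\Bigl(\norm{Q_n(\nabla g_n(x')-\nabla g_n(x))}
         +\norm{Q_n(x'-x)}+n^2\eps_{n+2}\Bigr).
\]
\end{lemma}

\begin{proof}
Take $c:=1/(2\Lambda)$. For $N\le m\le n-2$ we have
$\norm{x'-x}<c\eps_{m+2}=c\delta_m\eps_m$. If $|\xi_{m,i}(x')|_\infty<10$, then
$|\xi_{m,i}(x)|_\infty<11$, and so
\[
  |U_{m,i}(x')|\le|U_{m,i}(x)|+\Lambda c\delta_m\le\delta_m .
\]
Hence $\chi_m=1$ on the open ball of radius $c\eps_n$ around $x$.

Write $\xi:=P_Nx/\eps_n$ and $y:=Q_nx/\eps_n$, and define $\xi'$ and $y'$ from $x'$ in
the same way. Since $Q_nP_N^*=0$ and $Q_nQ_n^*=\Id$,
\[
  Q_n\nabla g_n(x')
  =\eps_n\sum_i\psi(\xi'-i)\,s_n'(u_i(y'))\,\nabla u_i(y').
\]
By \eqref{eq:sn}, replacing $s_n'$ by $1$ causes an error of at most
$Cn^2\eps_{n+2}$. Replacing $\nabla u_i(y')$ by $\nabla u_i(y)$ causes an error of at
most $C\norm{Q_n(x'-x)}$. The same applies with $x'=x$. With
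$\Delta_i:=\psi(\xi'-i)-\psi(\xi-i)$ we obtain
\begin{equation}\label{eq:detect}
  \eps_n\Bigl\lVert\sum_i\Delta_i\nabla u_i(y)\Bigr\rVert
  \le\norm{Q_n(\nabla g_n(x')-\nabla g_n(x))}
     +C\norm{Q_n(x'-x)}+Cn^2\eps_{n+2}.
\end{equation}
If $\Delta_i\ne0$, then $|\xi-i|_\infty\le5$ and hence $\beta_i(y)\le\delta_n/2$. For
large $n$, Lemma~\ref{lem:coordinates}(ii) yields
\[
  \Bigl\lVert\sum_i\Delta_i\nabla u_i(y)\Bigr\rVert
  \ge\bigl(\tfrac12-C\delta_n\bigr)\max_i|\Delta_i|
  \ge\tfrac14\max_i|\Delta_i| .
\]
Let $i_0$ be the componentwise integer part of $\xi$. For $i=i_0$ and $i=i_0+e_j$ with
$j\le N$, both $\xi-i$ and $\xi'-i$ lie in $[-2,2]^N$, where $\psi=|\cdot|^2$.
Therefore $\Delta_{i_0}-\Delta_{i_0+e_j}=2(\xi'_j-\xi_j)$, and
$\max_i|\Delta_i|\ge|\xi'-\xi|_\infty$. Inserting this into \eqref{eq:detect} finishes
the proof.
\end{proof}

We now let $N$ vary and write $g_{N,n}$ for $g_n$. Given $\eta\in(0,1)$, we put
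$a_N:=\eta2^{-N}/C_N$ and
\[
  f(x):=\frac12\norm x^2+\sum_{N=1}^\infty a_N\sum_{n=N}^\infty g_{N,n}(x),
  \qquad
  E:=\bigcup_{M=1}^\infty\ \bigcap_{N=M}^\infty\ \bigcup_{n=N}^\infty E_{N,n}.
\]
The Borel set $E$ consists of the points which are $N$-good for only finitely many
$N$.

By Lemma~\ref{lem:hessian}, the series and the series of its gradients converge
uniformly. Thus $f$ is $C^1$, and we write $B:=\nabla f=\Id+T$. The bounds of the lemma
for partial sums pass to the limit. They show that
$f-\frac{1-\eta}2\norm\cdot^2$ is convex, so that $B$ is maximally monotone and
strongly monotone. They also give $\norm{T(x)}\le\eta$ and
\begin{gather}
  \norm{T(x')-T(x)}\le\eta\sum_{n=1}^\infty\min\{n^2\norm{x'-x},\,2\eps_n\},
  \label{eq:modulus}\\
  f(x+se_j)-f(x)-s\dual{B(x)}{e_j}\le j^2s^2
  \label{eq:axis}
\end{gather}
for all $x,x'\in\ell^2$, $s\in\R$ and $j\in\N$.

\begin{proposition}\label{prop:trivial}
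For every $x\in\ell^2\setminus E$, the operator $B$ is proto-differentiable at $x$ and
$D_pB(x\,|\,B(x))=Z$.
\end{proposition}

\begin{proof}
We verify \eqref{eq:trivial} and start with $h=0$. Let $x$ be $N$-good, and let
$n\ge N$. The function $g_{N',m}$ depends only on $P_{N'}x$, on $Q_{N',m}x$, and on
$Q_{N',l}x$ for $l\le m-2$. If $m\le n+1$ and $(N',m)\ne(N,n)$, none of these involves
a coordinate from $\Gamma_{N,n}$. The terms with $m\ge n+2$ are estimated by
Lemma~\ref{lem:hessian}. This gives
\begin{equation}\label{eq:separation}
  \bigl\lVert Q_{N,n}\bigl(B(x')-x'-a_N\nabla g_{N,n}(x')\bigr)\bigr\rVert
  \le2\eps_{n+2}\qquad\forall x'\in\ell^2 .
\end{equation}
Fix $R>\sup_k\norm{h_k}$, and let $c$ be as in Lemma~\ref{lem:detect}. For large $k$,
choose $n_k$ with
\[
  c\eps_{n_k+1}<Rt_k\le c\eps_{n_k}.
\]
Then $n_k\to\infty$ and $\eps_{n_k+2}/t_k\le2^{-n_k}R/c$. We apply
Lemma~\ref{lem:detect} with $x'=x+t_kh_k$, use \eqref{eq:separation} at $x$ and $x'$,
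and divide by $t_k$. With a constant $C$ independent of $k$, we get
\[
  |P_Nh_k|\le
  C\bigl(\norm{Q_{N,n_k}w_k}+\norm{Q_{N,n_k}h_k}+n_k^22^{-n_k}\bigr).
\]
The sequences $(h_k)$ and $(w_k)$ converge in norm, and $Q_{N,n}\to0$ pointwise as
$n\to\infty$. Hence $P_Nh=0$. Since $x$ is $N$-good for infinitely many $N$, we obtain
$h=0$.

It remains to show $w=0$. Put $x_k:=x+t_kh_k$. For $s\in\R$ and $j\in\N$, convexity
gives
\begin{align*}
  f(x+t_kse_j)&\ge f(x_k)+t_k\dual{B(x_k)}{se_j-h_k},\\
  f(x_k)&\ge f(x)+t_k\dual{B(x)}{h_k}.
\end{align*}
Adding these inequalities and using \eqref{eq:axis}, we find
$\dual{w_k}{se_j-h_k}\le j^2s^2$. In the limit, $s\dual{w}{e_j}\le j^2s^2$ for all
$s\in\R$. Thus $\dual{w}{e_j}=0$ for every $j$.
\end{proof}

For scales which do not decrease too fast, the set $E$ is very small. We denote
Hausdorff dimension by $\dim_H$. The H\"older classes below are meant locally.

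\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there are a convex function $f\in C^1(\ell^2)$ and a Borel set
$E\subset\ell^2$ such that $B:=\nabla f=\Id+T$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The operator $B-(1-\eta)\Id$ is monotone, $\norm{T(x)}\le\eta$ for all $x$, and
\[
  \norm{T(x')-T(x)}\le\eta\,t\bigl(4+\log_2(1/t)\bigr)
  \qquad\text{if } t:=\norm{x'-x}\in(0,1].
\]
\item We have $D_pB(x\,|\,B(x))=Z$ for all $x\in\ell^2\setminus E$.
\item Let $\Omega\subset\R^d$ be open, and let $\gamma\colon\Omega\to\ell^2$ be an
immersion of class $C^{q,\alpha}$ with $q\in\N$ and $\alpha\in(0,1]$. Then
\[
  \dim_H\gamma^{-1}(E)\le\frac d{q+\alpha}.
\]
\end{enumerate}
In particular, $E$ has Hausdorff dimension zero in every finite-dimensional affine
subspace and length zero on every regular $C^{1,\alpha}$ curve.
\end{theorem}

\begin{proof}
We take $\eps_n:=2^{-n^3}$ and any admissible sets $\Gamma_{N,n}$. Claim (ii) is
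Proposition~\ref{prop:trivial}. For (i), only the last estimate is still open. Let
$m\ge0$ be the number of indices $n$ with $\eps_n>t$. The sum in \eqref{eq:modulus} is
at most $m^3t+4\eps_{m+1}\le(m^3+4)t$, and $m^3\le\log_2(1/t)$.

For (iii), put $r:=q+\alpha$. At each $p_0\in\Omega$, the map $P_{N_0}D\gamma(p_0)$ is
injective for some $N_0$. Hence there are a closed cube $K\subset\Omega$ centred at
$p_0$ and $\lambda>0$ with
\begin{equation}\label{eq:immersion}
  |P_N(\gamma(p)-\gamma(p'))|\ge\lambda|p-p'|
  \qquad\forall p,p'\in K,\ N\ge N_0 .
\end{equation}
Countably many such cubes cover $\Omega$, so it suffices to treat one of them. In the
rest of the proof, constants depend on $\gamma$ and $K$, but not on $N$ or $n$. Let
$R:=\max_K\norm\gamma$.

Given $\tau\in(0,1)$, divide $K$ into at most $C\tau^{-d/r}$ cubes, on each of which
$\gamma$ differs by at most $\tau$ from a Taylor polynomial of degree $q$. The
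coefficients of these polynomials span a subspace $V$ with
\[
  \dim V\le C\tau^{-d/r},\qquad
  \operatorname{dist}(\gamma(p),V)\le\tau\quad\forall p\in K .
\]
We use this with $\tau:=\eps_{n+2}/(4\Lambda)$, where $n\ge N\ge N_0$.

Suppose that $\beta_i(Q_{N,n}\gamma(p)/\eps_n)>\delta_n/2$ for some $p\in K$. The
orthogonal projection $x'$ of $\gamma(p)$ onto $V$ then satisfies $\norm{x'}\le R$ and
$\beta_i(Q_{N,n}x'/\eps_n)>\delta_n/4$. We apply Lemma~\ref{lem:coordinates}(iii) to
the subspace $Q_{N,n}V$ with $L=R/\eps_n$. It shows that the number of such indices
$i\in\Z^N$ is at most
\[
  \nu_n:=C\,\delta_n^{-2}\,\eps_{n+2}^{-d/r}\log(1+R^2/\eps_n^2).
\]
For each of them, \eqref{eq:immersion} shows that
$\{p\in K\mid|P_N\gamma(p)/\eps_n-i|_\infty<11\}$ has diameter at most
$22\sqrt n\,\eps_n/\lambda$. For $\sigma>d/r$, the $\sigma$-dimensional Hausdorff
content thus satisfies
\[
  \mathcal H^\sigma_\infty\bigl(K\cap\gamma^{-1}(E_{N,n})\bigr)
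  \le\kappa_n:=\nu_n\bigl(22\sqrt n\,\eps_n/\lambda\bigr)^\sigma .
\]
Since $\log\eps_{n+1}/\log\eps_n\to1$, we have $\kappa_n=\eps_n^{\sigma-d/r+o(1)}$, and
this is summable. For every $M$ it follows that
\[
  \mathcal H^\sigma_\infty\Bigl(K\cap\gamma^{-1}
  \Bigl(\bigcap_{N\ge M}\bigcup_{n\ge N}E_{N,n}\Bigr)\Bigr)
  \le\lim_{N\to\infty}\sum_{n\ge N}\kappa_n=0 .
\]
Hence $\mathcal H^\sigma(K\cap\gamma^{-1}(E))=0$, which proves (iii). For an affine
immersion we may let $q\to\infty$.
\end{proof}

A Borel set which is null on every line is Aronszajn null. Hence $E$ is Haar null, and
it is null for all non-degenerate Gaussian measures simultaneously \cite{Ph}. If only
one measure has to be served, the scales can be arbitrarily sparse.

\begin{theorem}\label{thm:modulus}
Let $S\subset\ell^2$ be $\sigma$-compact. Let $\omega\colon(0,\infty)\to(0,\infty)$ be
non-decreasing with $\omega(t)/t\to\infty$ as $t\searrow0$. Then there is a convex
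function $f\in C^1(\ell^2)$ such that $B:=\nabla f=\Id+T$ is strongly monotone,
\[
  \norm{T(x')-T(x)}\le\omega(\norm{x'-x})\qquad\forall x\ne x',
\]
and $D_pB(x\,|\,B(x))=Z$ for every $x\in S$. In particular, for any given Borel
probability measure $\mu$ on $\ell^2$, the last identity can be made to hold
$\mu$-almost everywhere.
\end{theorem}

\begin{proof}
Choose $\tau_n>0$ with $n^2t\le2^{-n}\omega(t)$ for $0<t\le\tau_n$. Then choose scales
satisfying \eqref{eq:scales} and $2\eps_n\le2^{-n}\omega(\tau_n)$. We get
$\min\{n^2t,2\eps_n\}\le2^{-n}\omega(t)$ for all $t>0$, and \eqref{eq:modulus} gives
the estimate for $T$.

Write $S$ as an increasing union of compact sets $S_n$. After removing finitely many
elements from each $\Gamma_{N,n}$, we have $\norm{Q_{N,n}x}\le\eps_{n+2}/2$ for all
$x\in S_n$. Since $\beta_i(y)\le\norm y$, every point of $S_N$ is $N$-good. Thus
$S\cap E=\emptyset$, and Proposition~\ref{prop:trivial} applies. Finally, every Borel
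probability measure on $\ell^2$ is concentrated on a $\sigma$-compact set.
\end{proof}

For the generalized equations studied in \cite{AR}, we obtain the following
consequence. The choice $A=\Id$ corresponds to the resolvent of $B$.

\begin{corollary}\label{cor:sensitivity}
Let $B$ and $E$ be as in Theorem~\ref{thm:main}, and let $x\notin E$. Let
$A\colon\ell^2\to\ell^2$ be monotone, Lipschitz continuous, and directionally
differentiable at $x$. Put $\Phi:=(A+B)^{-1}$ and $y:=A(x)+B(x)$. Then, for every
$b\ne0$ and every sequence $t_k\searrow0$, the quotients
$(\Phi(y+t_kb)-\Phi(y))/t_k$ fail to converge in norm.
\end{corollary}

\begin{proof}
The operator $A+B$ is continuous and strongly monotone, hence bijective. Suppose that
the quotients $h_k$ converge to $h$. Then
$(B(x+t_kh_k)-B(x))/t_k\to b-A'(x;h)$. By \eqref{eq:trivial}, $h=0$ and
$b=A'(x;0)=0$.
\end{proof}

\section{Points with maximally monotone proto-derivative}\label{sec:limits}

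We use two known results. First, a locally Lipschitz map between separable Hilbert
spaces is G\^ateaux differentiable outside an Aronszajn null set, and such sets are null
for every non-degenerate Gaussian measure \cite{Ar,Ph}. Second, let $B$ be maximally
monotone and $J_B:=(\Id+B)^{-1}$. Then $J_B$ is directionally differentiable at $y$ if
and only if $D_pB(J_B(y)\,|\,y-J_B(y))$ exists and is maximally monotone
\cite[Section~3]{W}.

\begin{proposition}\label{prop:limits}
Let $B\colon\ell^2\rightrightarrows\ell^2$ be maximally monotone. Let $D$ be the set of
all $x$ such that $D_pB(x\,|\,v)$ exists and is maximally monotone for some
$v\in B(x)$.
\begin{enumerate}[label=(\roman*)]
\item If $B$ is a locally Lipschitz map $\ell^2\to\ell^2$, then the complement of $D$ is
contained in an Aronszajn null set.
\item If the domain of $B$ has at least two points, then there is a regular $C^1$ curve
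$\gamma$ such that $\gamma^{-1}(D)$ contains a set of positive Lebesgue measure.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $B$ be G\^ateaux differentiable at $x$. By the Lipschitz property,
$(B(x+t_kh_k)-B(x))/t_k\to B'(x)h$ whenever $t_k\searrow0$ and $h_k\to h$. The
proto-derivative is thus the bounded monotone linear operator $B'(x)$, which is
maximally monotone.

(ii) The range of $J_B$ is the domain of $B$. Hence, for some $h$, the open set
$O:=\{y\mid J_B(y+h)\ne J_B(y)\}$ is non-empty. Let $\mu$ be a non-degenerate Gaussian
measure. Its translates are of the same kind, and $\mu(O)>0$. By Fubini's theorem,
there is $y\in O$ such that $J_B$ is G\^ateaux differentiable at $y+sh$ for almost all
$s\in[0,1]$. The curve $\varphi(s):=J_B(y+sh)$ is Lipschitz and non-constant on
$[0,1]$, and $\varphi(s)\in D$ for almost all $s$.

The theorems of Lusin and Egorov provide a compact set $K\subset(0,1)$ of positive
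measure with $\varphi(K)\subset D$, on which $\varphi'$ is continuous and non-zero and
the difference quotients of $\varphi$ converge uniformly. By Whitney's extension
theorem \cite[3.1.14]{Fe}, there is a $C^1$ curve $\gamma$ with $\gamma=\varphi$ and
$\gamma'=\varphi'$ on $K$. Some component of the open set $\{\gamma'\ne0\}$ meets $K$
in positive measure. We restrict $\gamma$ to it.
\end{proof}

Thus the operator in Theorem~\ref{thm:main} cannot be locally Lipschitz, and its
exceptional set cannot be null on all regular $C^1$ curves. For a fixed non-degenerate
Gaussian measure, Theorem~\ref{thm:modulus} and Proposition~\ref{prop:limits}(i) locate
the threshold exactly. Lipschitz continuity forces a maximally monotone proto-derivative
almost everywhere, whereas each modulus with $\omega(t)/t\to\infty$ allows the
proto-derivative $Z$ almost everywhere.

For the single exceptional set of Theorem~\ref{thm:main} a small gap remains. The proof
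of its part (iii) uses only \eqref{eq:scales} and $\log\eps_{n+1}/\log\eps_n\to1$. The
choice $\eps_n=\exp(-n^2-e^{\sqrt n})$ therefore improves the modulus to
$O(t(\log\log(1/t))^6)$ as $t\searrow0$. We do not know whether every modulus with
$\omega(t)/t\to\infty$ is possible there.

\end{document}
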